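# Sharp Thresholds for Online Class-Constrained Packing with Reconfiguration

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit-size items of different colors arrive and depart, and must be kept in bins of capacity $v$ with $c$ single-color compartments. Loading a color into a compartment costs one unit, and items move at no cost among the bins that hold their color. This is the dynamic replication problem of video-on-demand servers, and it extends paging to caches of bounded bandwidth. We compare an online algorithm that has $\gamma m$ bins with an offline optimum that has $m$ bins.

For large $c$ and $v,m\ge c$, we show that the best competitive ratio has two sharp thresholds, at $\gamma=(\frac12+o(1))D$ and $\gamma=(1+o(1))D$, where $D=\ln c/\ln\ln c$. Below the first (for $\gamma\ge3$ and fixed $c$), the randomized ratio is linear in $m$ up to a factor $\log m$, and the deterministic ratio is exponential in $m$. Between the thresholds, the ratios drop to $O(c\log c\log m)$ and $m^{O(c)}$, but both remain at least a power of $c$. Above the second, both are $\Theta(1+\log c/\log\gamma)$. This last bound is attained by a deterministic algorithm that never moves an item, provided that departures name only a color. Finally, on inputs of length at most $2^{m/c-2}$, a randomized algorithm with $6m$ bins is $36$-competitive.

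*Key words:* Class constraints, Temporary items, Replication, Paging, Resource augmentation, Online algorithms

## 1 Introduction

In *class-constrained bin packing* (CCBP), every item has unit size and a color. A bin holds at most $v$ items, of at most $c$ colors. Shachnai and Tamir [18] studied the number of bins needed online. They showed that the best deterministic ratio is $2$ for permanent items and $v/c$ when specified items depart. They also proposed a model in which a departure names only a color, and the algorithm chooses the item to remove.

In all these models an emptied compartment takes a new color for free. In the storage systems that motivate them, this operation copies a file to a disk, and it is the expensive one. We ask how many bins an online algorithm needs in order to perform it almost as rarely as an offline algorithm.

Formally, the input $\sigma$ is a sequence of arrivals and departures, each naming one of infinitely many colors. The *demand* $x_t(i)$ is the number of items of color $i$ present after event $t$. A *placement* gives each bin a set of at most $c$ colors. A pair consisting of a bin and one of its colors is a *copy*. A placement *serves* a demand if the items can be assigned to bins holding their colors, at most $v$ to a bin.

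**The class-constrained packing problem with reconfiguration (CCBP$^r$).** Starting from the empty placement, hold after each event a placement that serves the current demand. Each new copy (a *load*) costs one unit. Dropping copies and moving items are free. The goal is to minimize the total cost.

### 1.1 Applications

In a video-on-demand server, a bin is a disk that stores $c$ movies and sustains $v$ streams. A stream can be handed to another disk that has the same movie, and new replicas are made as popularity shifts [21]. The same constraints arise when accelerators hold a few models each and have bounded throughput.

When the capacity $v$ never binds, CCBP$^r$ is paging with a cache of size $cm$. There, a constant factor of extra space gives a constant competitive ratio [19]. We show that this fails badly once the capacity matters.

### 1.2 Performance Measures

We consider only inputs that can be served with $m$ bins, and write $OPT(\sigma)$ for the least cost of doing so. An online algorithm $A$ knows $m,c,v$ and has $\lfloor\gamma m\rfloor$ bins, where $\gamma\ge1$. It is *$r$-competitive* if
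$$\mathbb E[A(\sigma)]\le r\cdot OPT(\sigma)+\alpha$$
for all $\sigma$, with $\alpha$ independent of $\sigma$. The adversary is oblivious, and running time is not restricted. We denote by $r_{det}$ and $r_{rand}$ the infimum of $r$ over deterministic and over randomized algorithms. Throughout,
$$D=\frac{\ln c}{\ln\ln c}.$$

### 1.3 Our Results

**Theorem 1.1** *Fix $\varepsilon\in(0,\frac12)$. Let $c$ be sufficiently large in terms of $\varepsilon$, and let $v\ge c$ and $m\ge c$. The following hold, with constants that depend only on $\varepsilon$.*

*(a) If $3\le\gamma\le(\frac12-\varepsilon)D$, then*
$$m/c\le r_{rand}\le O(cm\log m),\qquad 2^{m/c}\le r_{det}\le2^{O(cm\log m)}.$$

*(b) If $(\frac12+\varepsilon)D\le\gamma\le(1-\varepsilon)D$, then*
$$c^{\varepsilon/2}\le r_{rand}\le O(c\log c\log m),\qquad \exp(c^{\varepsilon/2})\le r_{det}\le m^{O(c)}.$$

*(c) If $\gamma\ge(1+\varepsilon)D$, then $r_{rand}$ and $r_{det}$ are both $\Theta(1+\log c/\log\gamma)$.*

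The lower bounds are proved in Section 2. For fixed $\gamma$ and large $c$ they strengthen to $\Omega(cm)$ and $2^{\Omega(cm)}$. Thus, with any constant factor of extra bins, the randomized ratio is at least linear in the total number of compartments.

The upper bound in (c) is proved in Section 3. Its algorithm never moves an item when departures name a color, so (c) also holds in the departure-by-color model of [18]. The upper bounds in (a) and (b), which do move items, are proved in Section 4. There we also show that the randomized lower bounds require long inputs: $6m$ bins give ratio $36$ on inputs of length at most $2^{m/c-2}$.

The two thresholds arise as follows. About $D$ copies of each color, arranged as an expander, serve every possible demand, while substantially fewer do not. An offline placement may hold $cm$ colors with one copy each, so an algorithm with $\gamma<D$ must learn how these colors are grouped. This can be done at a cost logarithmic in $m$. An offline placement may instead hold $cm/2$ colors with two copies each. Such a placement can itself be an expander, and we show that learning it costs a factor linear in $m$. This becomes unavoidable when $\gamma<D/2$.

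We leave open the factor $\log m$ in (a) and (b), and the exact dependence on $c$ in (b).

### 1.4 Related Work

Static class-constrained placement was studied by Golubchik et al. [9], and online CCBP with arbitrary item sizes by Epstein, Imreh and Levin [6]. Kashyap et al. [12] and Shachnai, Tamir and Tamir [17] considered reconfiguration offline, as a single transition to a new demand.

The closest online work is that of Vaze and Moharir [20]. Their caches serve one request each per step and are updated on faults. They show that, without extra caches, no online algorithm is competitive in their model, and then turn to stochastic inputs. Chrobak et al. [3] obtain exponential ratios for paging in which the requests themselves name the admissible cache slots. Recent work on mixture-of-experts serving [10,5] decides online how many devices to give each expert, so classes do not share a device. We know of no earlier competitive algorithm for CCBP$^r$ when both constraints bind.

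We use several known ideas:

- The expanders of Lemma 3.2 are concentrators in the sense of Pinsker [15].
- Using expanders for replication, and the dense-set argument in Lemma 2.1, go back to Upfal and Wigderson [22].
- Lemma 3.3 is due to Feldman, Friedman and Pippenger [8].
- The phase, averaging and marking arguments are standard [19,13,7,2].
- The entropy potential in Section 4.1 is related to regularization for decremental matching [11].
- Section 4.3 builds on random duplicate allocation [16].

### 1.5 Notation and Simple Facts

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The first fact is Hall's theorem.

**Property 1** *A placement serves a demand iff, for every set $T$ of bins, the colors with no copy outside $T$ have total demand at most $v|T|$.*

A *$(b,d)$-wiring* has $bc$ *slots* and $d$ layers of $b$ bins. Each layer partitions the slots among its bins, $c$ to a bin. Putting a color in a slot means loading it into the $d$ bins of that slot. For a set $S$ of slots, $\Gamma(S)$ is the set of their bins. For a set $T$ of bins, $I(T)$ is the set of slots all of whose bins lie in $T$. In a *random* wiring, the $d$ partitions are uniform and independent.

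**Property 2** *In a random $(b,d)$-wiring, fix a set $T$ of $\tau$ bins and let $p=(\tau/(db))^d$.*

*(i) $\Pr[S\subseteq I(T)]\le p^{|S|}$ for every set $S$ of slots.*

*(ii) If the slots have fixed weights $\omega_j\in[0,1]$ of sum at most $W$, then $\Pr[\omega(I(T))\ge\theta]\le(eWp/\theta)^\theta$ for every $\theta>0$.*

**Proof:** If $T$ has $\tau_\ell$ bins in layer $\ell$, that layer sends all of $S$ into $T$ with probability at most $(\tau_\ell/b)^{|S|}$. The AM–GM inequality gives (i).

Part (ii) is the Chernoff argument of [14]. Let $X_j$ indicate $j\in I(T)$, and let $\lambda>0$. Expanding the product and using (i),
$$\mathbb E\,e^{\lambda\omega(I(T))}=\mathbb E\prod_j\big(1+(e^{\lambda\omega_j}-1)X_j\big)\le\prod_j\big(1+(e^{\lambda\omega_j}-1)p\big)\le e^{Wp(e^\lambda-1)}.$$
If $\theta>Wp>0$, apply Markov's inequality with $e^\lambda=\theta/(Wp)$. Otherwise the bound is trivial. ∎

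## 2 Lower Bounds

We exhibit a set of demands that no single online placement can serve, although each of them is essentially served by almost all members of a large family of offline placements.

Until Corollary 2.5, let $m\ge c/2$ be even and let $v\ge c\ge2$. The construction has two integer parameters, $h\in\{1,2\}$ and $d\ge1$. Put
$$L=\left\lfloor\frac{c}{4(d+1)(64\gamma)^d}\right\rfloor,\qquad\text{and assume that }L\ge\ln c. \tag{1}$$
It follows that $6\le L\le c/512$ and $m\ge64d$. Let
$$n=\frac{cm}{h},\qquad s=Lm,\qquad w=\Big\lfloor\frac v{8L}\Big\rfloor\ge\frac v{16L}.$$

We use the colors $[n]$. For $S\subseteq[n]$ with $|S|\le s$, the demand $x_S$ has $w$ items of each color in $S$. To *present* $S$ is to let these items arrive and then depart.

### 2.1 Demands that Overload a Given Placement

**Lemma 2.1** *Let $G$ be a placement on $\lfloor\gamma m\rfloor$ bins with at most $dn$ copies of colors from $[n]$. There are disjoint sets $S_1,\dots,S_q\subseteq[n]$ of size $s$, with $qs\ge n/(2(d+1))$, such that the following holds for every $j$ and every $S'\subseteq S_j$. Any placement on these bins that serves $x_{S'}$ has, for at least $|S'|-s/2$ colors of $S'$, a copy that is not in $G$.*

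**Proof:** Call a color *light* if it has at most $d$ copies in $G$. At least $n/(d+1)$ colors are light.

Let $T$ be a uniformly random set of $\lfloor m/32\rfloor$ bins. Since $|T|-d+1\ge m/64$, all the copies of a given light color lie in $T$ with probability at least $(64\gamma)^{-d}$. Hence, among any $n/(2(d+1))$ or more light colors, some $T$ contains all the copies of at least
$$\frac{n}{2(d+1)(64\gamma)^d}\ge Lm=s$$
of them. Extract such sets of $s$ colors repeatedly, until at least $n/(2(d+1))$ colors have been used.

The set $T$ belonging to $S_j$ holds at most $vm/32\le ws/2$ items. So at most $s/2$ colors of $S'$ can be served without a copy outside $T$, and $G$ has no such copy. ∎

### 2.2 A Family of Offline Placements

An $(m/h,h)$-wiring has $m$ bins and $n$ slots. We view it as a placement $P$, with color $i$ in slot $i$.

Say that $P$ *accommodates* $S$ if each color of $S$ can be assigned to one bin holding it, with at most $8L$ colors per bin. Then $P$ serves $x_S$ and accommodates every subset of $S$. By Hall's theorem, $P$ accommodates $S$ iff $|S\cap I(T)|\le8L|T|$ for all $T$. The *defect* $\mathrm{def}(P,S)$ is the least number of colors whose removal from $S$ leaves an accommodated set.

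Define
$$\Lambda=\begin{cases}L&\text{if }h=1,\\ L^2m/c&\text{if }h=2,\end{cases}\qquad K=\lfloor e^\Lambda\rfloor,\qquad B=\lceil(c/L)^2\rceil .$$
Note that $\Lambda\ge1$.

**Lemma 2.2** *There are $(m/h,h)$-wirings $P_1,\dots,P_K$ such that $\sum_k\mathrm{def}(P_k,S)\le Bs$ for every $S\subseteq[n]$ of size $s$.*

**Proof:** We choose the $P_k$ independently, and show that a fixed $S$ violates the inequality with probability at most $e^{-cm}<2^{-n}$. A union bound then completes the proof.

*Case $h=1$.* Let $P$ be a random wiring. Its defect is at most $|S\cap I(T)|$, where $T$ is the set of bins holding more than $8L$ colors of $S$. For a fixed set $T$ of $\tau\ge1$ bins and an integer $y\ge8L\tau$, Property 2 gives
$$\Pr[|S\cap I(T)|\ge y]\le(eL\tau/y)^y\le e^{-y}.$$
Therefore
$$\mathbb E\,e^{\mathrm{def}(P,S)/2}\le1+\sum_{\tau\ge1}\binom m\tau\sum_{y\ge8L\tau}e^{-y/2}\le(1+3e^{-4L})^m\le\exp(me^{-L}).$$
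Since $K\le e^L$, the sum of $K$ independent defects exceeds $Bs$ with probability at most $e^{m-Bs/2}$. This is at most $e^{-cm}$, because $Bs\ge512cm$.

*Case $h=2$.* Call a wiring *good* if $|I(T)|\le8L|T|$ whenever $|T|\le Lm/c$. Write $z=\tau/m$. There are at most $(e/z)^\tau$ sets of $\tau$ bins, and Property 2 applies to each with $p=z^2$.

For $1\le\tau\le Lm/c$, put $u=ecz/(16L)$. Then $u\le1/e$ and $e/z\le c/u$. Taking $W=n$ and $\theta=8L\tau$, goodness fails at size $\tau$ with probability at most
$$(e/z)^\tau u^{8L\tau}\le(c\,u^{8L-1})^\tau\le e^{-6L\tau},$$
where we used $L\ge\ln c$. So a random wiring is good with probability at least $1/2$. We draw each $P_k$ conditioned on being good.

If a good wiring does not accommodate $S$, then $|S\cap I(T)|>8L\tau$ for some $T$ of size $\tau$ with $Lm/c<\tau<m/8$. Now put $u=ez/8$, so that $u\le1/e$ and $e/z\le1/u$. Taking $W=s$, the unconditioned probability of this event at size $\tau$ is at most
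$$(e/z)^\tau u^{8L\tau}\le u^{(8L-1)\tau}\le e^{-7L\tau}.$$
Hence $P_k$ fails to accommodate $S$ with probability at most
$$2\sum_{\tau>Lm/c}e^{-7L\tau}\le4e^{-7\Lambda}\le e^{-2\Lambda}.$$
At least $B$ of the wirings fail with probability at most $(Ke^{-2\Lambda})^B\le e^{-\Lambda B}\le e^{-cm}$. Each failing wiring has defect at most $s$, and the others have defect $0$. ∎

### 2.3 Deterministic and Randomized Algorithms

**Theorem 2.3** *If (1) holds and $d\ge h\gamma$, then $r_{det}\ge K/(4B)$.*

**Proof:** The algorithm always has at most $\gamma cm\le dn$ copies. In each round, apply Lemma 2.1 to its current placement and present $S=S_1$. The algorithm pays at least $s/2$.

Consider $K$ offline strategies, the $k$th of which starts by loading $P_k$. In each round it assigns all but $\mathrm{def}(P_k,S)$ colors of $S$ to bins, at most $8L$ per bin. It then assigns each remaining color to a bin with fewer than $8L$ assigned colors. Such a bin exists because $|S|=Lm$. If the bin lacks the color, the strategy replaces a copy whose color is not assigned to that bin. This is possible because $c\ge8L$. After the round it restores $P_k$, so the round costs at most $2\,\mathrm{def}(P_k,S)$.

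By Lemma 2.2, the average cost of the strategies over $M$ rounds is at most $cm+2MBs/K$. The algorithm pays at least $Ms/2$. Let $M\to\infty$. ∎

**Theorem 2.4** *Suppose that (1) holds, and let $R=\lfloor\Lambda/\ln(4B)\rfloor$. Then*
$$r_{rand}\ge\frac14\min\Big\{d,\ \frac R{8(d+1)}\Big\}.$$
*If also $d\ge h\gamma$, then $r_{rand}\ge R/(16(d+1))$.*

**Proof:** We construct a random input, independent of the algorithm's coins. It consists of arbitrarily many independent phases, each using $n$ new colors, which we identify with $[n]$. A phase is built as follows.

**Step 1.** Fix $A_0\subseteq[K]$ of size $(4B)^R$.

**Step 2.** For $r=1$ to $R$, choose a uniformly random subset $A_r\subseteq A_{r-1}$ of size $|A_{r-1}|/(4B)$. In round $r$, present every set $S$ of size at most $s$ that is accommodated by all $P_k$ with $k\in A_r$.

The wiring indexed by the single element of $A_R$ serves the whole phase. So $OPT$ pays at most $cm\le2n$ per phase.

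Call a round *sparse* if, at its start, the algorithm has at most $dn$ copies of the colors of the phase.

**Claim 1** *Given any history that makes round $r$ sparse, the expected number of loads of the phase's colors in round $r$ is at least $n/(8(d+1))$.*

**Proof:** The history determines the current placement, and hence the sets $S_1,\dots,S_q$ of Lemma 2.1. Given the history, each $k\in A_{r-1}$ belongs to $A_r$ with probability $1/(4B)$.

For every $k\in A_r$, choose $\mathrm{def}(P_k,S_j)$ colors whose removal makes $S_j$ accommodated by $P_k$. Remove all the chosen colors from $S_j$, and call the result $S'_j$. This set is presented in round $r$. By Lemma 2.2,
$$\mathbb E|S'_j|\ge s-\frac{Bs}{4B}=\frac{3s}4.$$
By Lemma 2.1, the algorithm loads at least $|S'_j|-s/2$ colors of $S_j$ during the round. The sets $S_j$ are disjoint, so the expected number of loads is at least $qs/4$. ∎

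If $d\ge h\gamma$, every round is sparse, and the second bound follows.

In general, let $\pi$ be the probability that some round of the phase is not sparse. In that event, the algorithm has loaded more than $dn$ copies of the phase's colors. The expected number of loads of these colors is therefore at least
$$\max\Big\{\pi dn,\ (1-\pi)\frac{Rn}{8(d+1)}\Big\}\ge\frac n2\min\Big\{d,\ \frac R{8(d+1)}\Big\}.$$
Summing over many phases gives the first bound. ∎

**Corollary 2.5** *The lower bounds of Theorem 1.1 hold. Moreover, for fixed $\gamma$, large $c$ and $v,m\ge c$, we have $r_{rand}=\Omega(cm)$ and $r_{det}=2^{\Omega(cm)}$, with constants depending on $\gamma$.*

**Proof:** If $m$ is odd, let the offline strategies use $m-1$ bins. This multiplies $\gamma$ by $1+O(1/c)$, which does not affect the estimates below. We have $B\le c^2$ and $\ln(4B)\le3\ln c$. In (a) and (b) we also have $\ln(64\gamma)\le(1+o(1))\ln\ln c$, and our choices will satisfy $d+1\le\ln c$.

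(a) Take $h=2$ and $d=\lceil2\gamma\rceil$. Then $4(d+1)(64\gamma)^d\le c^{1-2\varepsilon+o(1)}$, so $L\ge c^\varepsilon$ and $\Lambda\ge c^{2\varepsilon}m/(2c)$. For large $c$, this gives $R/(16(d+1))\ge m/c$ and $K/(4B)\ge2^{m/c}$. If $\gamma$ is fixed, then $L=\Omega(c)$, $B=O(1)$ and $\Lambda=\Omega(cm)$, which gives the stronger bounds.

(b) Take $h=1$ and $d=\lceil\gamma\rceil$. Then $\Lambda=L\ge c^{\varepsilon-o(1)}$, and both bounds follow.

(c) Take $h=2$ and $d=\lfloor\ln c/(4\ln(64\gamma))\rfloor$. If $d\ge1$, then $L\ge c^{2/3}$ and $\Lambda\ge c^{4/3}/2$. Hence $R/(8(d+1))\ge d$, and $r_{rand}\ge d/4$. Also $r_{rand}\ge1$, as is seen by presenting single items of new colors. ∎

None of the offline strategies above moves an item. So the lower bounds also hold in the model where neither side may move items.

## 3 An Optimal Deterministic Algorithm

We now prove the upper bound in Theorem 1.1(c). The algorithm runs a paging rule on the slots of a fixed wiring. The wiring is chosen so that the capacities can be respected whatever the slots contain.

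### 3.1 Filling the Slots

A *chunk* is a pair $(i,r)$, where $i$ is a color and $r\ge1$. It is *active* when $x_t(i)>(r-1)v$. The items of color $i$ are numbered $1,\dots,x_t(i)$, and item $\ell$ belongs to the chunk $(i,\lceil\ell/v\rceil)$. A slot that stores $(i,r)$ holds color $i$.

The rule FLUSH manages $bc$ slots, where $b>m$. When a chunk becomes active and is not stored, FLUSH inserts it into an empty slot. If no slot is empty, it first *flushes*, that is, evicts all inactive chunks.

**Lemma 3.1** FLUSH *is well defined, and makes at most $\frac{2b}{b-m}OPT(\sigma)$ insertions.*

**Proof:** Say that $OPT$ *holds* $(i,r)$ if it has at least $r$ copies of color $i$. It holds at most $cm$ chunks, including every active one. Each load adds at most one chunk. In particular, at most $cm<bc$ chunks are active, so a flush frees a slot.

If there is no flush, the inserted chunks are distinct, and $OPT$ pays for each of them. Suppose there are $f\ge1$ flushes. Then there are at most $(f+1)bc\le2fbc$ insertions.

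At a flush, each of the $bc$ stored chunks has been active at or after the previous flush (or the start of the input). At that earlier time $OPT$ held at most $cm$ of them. So $OPT(\sigma)\ge f(b-m)c$. ∎

### 3.2 Choosing the Wiring

**Lemma 3.2** *Let $\gamma>12$, and put $d=4+\lceil\ln(164c)/\ln(\gamma/12)\rceil$ and $b=\lfloor\gamma m/d\rfloor$. If $b\ge1$, there is a $(b,d)$-wiring in which $|\Gamma(S)|\ge3|S|$ for every set $S$ of at most $2m$ slots.*

**Proof:** We have $db\ge\gamma m/2>6m$. If the condition fails for a set $S$ of $k$ slots, then $S\subseteq I(T)$ for some set $T$ of $3k$ bins. Put $z=3k/(db)\le12/\gamma$. By Property 2, this happens in a random wiring with probability at most
$$\binom{bc}{k}\binom{db}{3k}z^{dk}\le\Big(\frac{3e^4c}{d}\,z^{d-4}\Big)^k\le\Big(\frac{e^4}{164}\Big)^k\le3^{-k}.$$
The sum over $k\ge1$ is at most $1/2$. ∎

For $\gamma\ge D/2$ and $c\to\infty$, the value of $d$ in the lemma satisfies
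$$d\le(1+o(1))D\qquad\text{and}\qquad d=O(1+\log c/\log\gamma). \tag{2}$$

### 3.3 Placing the Items

We include the short proof of the next lemma for completeness.

**Lemma 3.3 (Feldman, Friedman and Pippenger [8])** *Consider a finite bipartite graph in which every set $X$ of at most $2k$ left vertices has at least $2|X|$ neighbors. Left vertices are switched on and off, with at most $k$ on at any time. Then each vertex can be matched online, when it is switched on, to a free neighbor that it keeps until it is switched off.*

**Proof:** Let $f(X)$ be the number of free neighbors of $X$ minus the number of vertices of $X$ that are off. The function $f$ is submodular. We maintain $f(X)\ge0$ for all $|X|\le2k$. This holds initially, and switching a vertex off does not decrease $f$.

Suppose that $u$ is about to be switched on. Call $X$ *tight* if $u\notin X$, $|X|\le2k$ and $f(X)=0$. Since $f(X)\ge|X|-(k-1)$, every tight set has fewer than $k$ vertices. By submodularity, the union of two tight sets is tight. Hence the union $Z$ of all tight sets is tight.

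Since $f(Z\cup\{u\})\ge0$, the vertex $u$ has a free neighbor $y$ that is not adjacent to $Z$. Match $u$ to $y$. For sets containing $u$, the value of $f$ does not decrease. Any other set of at most $2k$ vertices loses at most one, and only if it was not tight. ∎

**Theorem 3.4** *Fix $\varepsilon>0$. For large $c$, $m\ge c$ and $\gamma\ge(1+\varepsilon)D$, there is a deterministic algorithm of cost $O(1+\log c/\log\gamma)\cdot OPT(\sigma)$. It never moves an item if departures name a color. If departures name specific items, it moves at most one item per departure.*

**Proof:** Run FLUSH on the wiring of Lemma 3.2. By (2), $b\ge(1+\varepsilon/4)m$ for large $c$. Each insertion costs at most $d$, so by Lemma 3.1 the total cost is at most $2d(1+4/\varepsilon)\,OPT(\sigma)$.

To place the items, form a bipartite graph with $v$ left vertices for each slot and $v$ right vertices for each bin. Join two vertices when the slot is wired to the bin. A set $X$ of at most $2mv$ left vertices meets at least $\lceil|X|/v\rceil$ slots, and $\lceil|X|/v\rceil\le2m$. So $X$ has at least $3|X|$ neighbors, and Lemma 3.3 applies with $k=mv$.

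The $v$ item numbers of a stored chunk correspond to the $v$ left vertices of its slot. An arriving item switches its vertex on, and goes to the bin of the matched right vertex. At a departure we remove the highest-numbered item of the named color, and switch its vertex off. At most $mv$ items are present, and an active chunk never leaves its slot. So the packing is always feasible.

If a specific item departs, the highest-numbered item of its color takes over its number and its place. ∎

## 4 Algorithms with Fewer Bins

In this section items may be moved. The first two algorithms divide the input into phases. A color is *seen* once it has had positive demand in the current phase. Colors receive the indices $1,2,\dots$ in the order in which they are seen. Placements are described by indices, and a copy is loaded only once its index has a color. The cost of the last, unfinished phase is absorbed in the additive constant.

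### 4.1 Between the Thresholds

Here the wiring has only about $cm/2$ slots. This suffices for the colors of which $OPT$ has two or more copies. For the other colors, the algorithm learns groups that can share a bin.

**Theorem 4.1** *Fix $\varepsilon\in(0,\frac12)$. For large $c$, $m\ge c$ and $\gamma\ge(\frac12+\varepsilon)D$, we have $r_{rand}=O(c\log c\log m)$ and $r_{det}\le m^{O(c)}$.*

**Proof:** Let $\delta=\varepsilon/30$, $\lambda=\lceil\ln(1/\delta)\rceil$ and $n=2cm$. Set aside $4\lambda m$ *group bins*, and apply Lemma 3.2 with $(\frac12+\frac{3\varepsilon}4)D$ in place of $\gamma$. For large $c$, we use at most $(\frac12+\varepsilon)Dm$ bins in all. By (2), the wiring has
$$N\ge(1+\varepsilon)cm/2$$
slots. By its expansion and Hall's theorem, it serves any set of at most $mv$ items with at most $3v$ items per slot.

*Phases.* A *group* is a subset of $[n]$ of size at most $c$, possibly empty. There are at most $(2em)^c$ groups. A group is *valid* at time $t$ if its total demand has been at most $v$ at every time of the phase up to $t$. Let $p_t(i)$ be the largest demand of index $i$ in the phase so far, and put
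$$y_t=\sum_{i\in[n]}\big(\lceil p_t(i)/(3v)\rceil-1\big)^+ .$$

For a probability distribution $\mu$ on groups, let $\mu(i)$ be the probability that the group contains $i$. Let $Q_t$ be the set of distributions that are supported on groups valid at $t$ and satisfy
$$y_t+\sum_{i\in[n]}\big(1-4m\,\mu(i)\big)^+\le(1+\delta)\frac{cm}2. \tag{3}$$
The sets $Q_t$ are closed and convex, and they shrink during a phase. A new phase starts at the first time when more than $n$ colors have been seen or $Q_t$ is empty.

**Claim 2** *Let a phase start at $t_0$, and suppose that $OPT$ pays at most $\delta cm$ in $(t_0,t]$. Then at most $n$ colors are seen in $[t_0,t]$, and $Q_t\neq\emptyset$.*

**Proof:** Let $U$ be the set of copies that $OPT$ has at some time in $[t_0,t]$. Then $|U|\le(1+\delta)cm\le n$, and every seen color has a copy in $U$.

Consider the seen colors whose only copy in $U$ is in a given bin. Their total demand is at most $v$ at all these times. Split them into as few groups as possible, do this for every bin, and also split the unused indices into groups. This gives at most $m+1+n/c\le4m$ valid groups. Pad the collection with empty groups to exactly $4m$, and let $\mu$ be uniform on it.

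The indices in these groups contribute nothing to (3). A color with $k\ge2$ copies in $U$ has $p_t(i)\le kv$, so it contributes at most $\lceil k/3\rceil\le k/2$. The total is at most $|U|/2$, so $\mu\in Q_t$. ∎

Thus every phase is nonempty, and $OPT$ pays more than $\delta cm$ for each finished phase.

*Lists.* The algorithm keeps a list of $4\lambda m$ groups, one in each group bin. An index is *covered* at $t$ if it belongs to a listed group that is valid at $t$. Let $Z_t$ be $y_t$ plus the number of uncovered indices. For a fixed list, $Z_t$ is nondecreasing during the phase. The list is *usable* while $Z_t\le N$.

A usable list gives a feasible placement. Each covered color is served in the bin of one valid listed group that contains it. Each uncovered color $i$ gets $\max\{1,\lceil p_t(i)/(3v)\rceil\}$ slots, for a total of at most $Z_t$. While the list is kept, slots are only added, so each compartment is loaded at most once. A list therefore costs at most $Dcm$.

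*Epochs.* Each phase is divided into epochs. At the start $t'$ of an epoch, let $\mu_{t'}$ maximize the entropy $H$ over $Q_{t'}$. A new epoch starts at the first time $t$ of the phase at which

1. the groups invalid at $t$ have $\mu_{t'}$-probability more than $\delta$, or
2. $y_t>y_{t'}+\delta cm$.

Phases and epochs are determined by the input alone.

**Claim 3** *A phase has $O(c\log m/\delta)$ epochs.*

**Proof:** By (3), $y_t\le cm$, so condition 2 occurs at most $1/\delta$ times.

We use the Pythagorean inequality for relative entropy [4, Theorem 11.6.1]. It implies that if $\mu$ maximizes $H$ over a closed convex set of distributions containing $\nu$, then $H(\mu)-H(\nu)\ge\mathrm{KL}(\nu\|\mu)$. Apply it with $\mu=\mu_{t'}$ and $\nu=\mu_t\in Q_t\subseteq Q_{t'}$. Under condition 1, the support of $\nu$ has $\mu$-probability less than $1-\delta$. Hence $\mathrm{KL}(\nu\|\mu)\ge-\ln(1-\delta)\ge\delta$.

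So the maximum entropy never increases during a phase, and it drops by at least $\delta$ whenever condition 1 occurs. It lies between $0$ and $c\ln(2em)$. ∎

The randomized algorithm draws a list of independent samples from $\mu_{t'}$ at the start of each epoch. It draws again whenever its list is not usable.

**Claim 4** *A list drawn from $\mu_{t'}$ is usable throughout the epoch with probability at least $\varepsilon/3$.*

**Proof:** Let $t$ be the last time of the epoch. Let $q_i$ be $4m$ times the $\mu_{t'}$-probability of the groups that contain $i$ and are valid at $t$. By convexity, $i$ is uncovered at $t$ with probability at most
$$e^{-\lambda q_i}\le(1-q_i)^++\delta.$$
The invalid groups have probability at most $\delta$ and size at most $c$, so $\sum_i(4m\,\mu_{t'}(i)-q_i)\le4\delta cm$. Also $y_t\le y_{t'}+\delta cm$. Using (3) at time $t'$,
$$\mathbb E Z_t\le(1+\delta)\frac{cm}2+4\delta cm+\delta cm+\delta n=\Big(\frac12+\frac\varepsilon4\Big)cm.$$
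By Markov's inequality, $\Pr[Z_t>N]\le(2+\varepsilon)/(2+2\varepsilon)\le1-\varepsilon/3$. ∎

The expected number of lists in an epoch is thus at most $3/\varepsilon$. By Claim 3, a phase has expected cost $O(\varepsilon^{-2}c\log m)\cdot Dcm$. With Claim 2, the ratio is $O(\varepsilon^{-3}Dc\log m)$.

The deterministic algorithm ignores epochs. Whenever it needs a list, it takes any usable list of currently valid groups. One exists by the calculation in Claim 4 with $t=t'$. This list stays usable until one of its groups becomes invalid or $y_t$ increases. So a phase uses at most $1+(2em)^c+cm$ lists, and the ratio is $m^{O(c)}$. ∎

### 4.2 Below the First Threshold

**Theorem 4.2** *For all $c,v,m$ and $\gamma\ge3$, we have $r_{det}\le3(3em)^{3cm}$ and $r_{rand}\le3+9cm\ln(3em)$.*

**Proof:** A phase now lasts as long as a single placement on $3m$ bins serves all of its demands.

Suppose that consecutive phases start at $t_0$ and $t_1$, and that $OPT$ pays at most $cm$ in $(t_0,t_1]$. Then $OPT$ has at most $2cm$ distinct copies during $[t_0,t_1]$. Replace each bin that has $a$ of these copies by $\lceil a/c\rceil$ bins. The result has at most $3m$ bins and serves all the demands in $[t_0,t_1]$, a contradiction. So each finished phase costs $OPT$ more than $cm$.

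At most $3cm$ colors are seen in a phase. Hence there are $M\le(3em)^{3cm}$ placements of their indices on $3m$ bins. Fix an order on these placements, and always use the first one that has served every demand of the phase so far. Each placement used costs at most $3cm$, which gives the deterministic bound.

Now let the order be uniformly random. Rank the placements by how long they serve the phase, longest first. The $j$th is used only if it precedes the $j-1$ placements ranked above it, which has probability $1/j$. So at most $1+\ln M$ placements are used in expectation. ∎

Corollary 2.5 and Theorems 3.4, 4.1 and 4.2 together prove Theorem 1.1.

### 4.3 Short Inputs

The inputs in Theorem 2.4 are exponentially long. We close by showing that this is necessary when $m$ is large compared with $c$.

**Theorem 4.3** *For all $c,v,m$, there is a randomized algorithm with $6m$ bins whose expected cost is at most $36\,OPT(\sigma)$ on every input of at most $2^{m/c-2}$ events.*

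**Proof:** Run FLUSH on a random $(2m,3)$-wiring. Whenever the wiring cannot serve the current demand, draw a new one and reload the stored chunks. By Lemma 3.1, FLUSH makes at most $4\,OPT(\sigma)$ insertions, so each wiring costs at most $12\,OPT(\sigma)$. It suffices to show that a random wiring serves the entire input with probability at least $1/3$.

At a given time, let the weight $\omega_j$ of slot $j$ be the number of items in its chunk divided by $v$. The weights lie in $[0,1]$, sum to at most $m$, and do not depend on the wiring. By Hall's theorem, a failure requires a set $T$ of $\tau$ bins, with $1\le\tau\le m$, such that $\omega(I(T))>\tau$. There are at most $(6em/\tau)^\tau$ sets of size $\tau$. We apply Property 2 with $p=(\tau/(6m))^3$ and $\theta=\tau$.

For $\tau\le m/(2c)$, give all $2cm$ slots weight $1$, which covers all times at once. The failure probability at size $\tau$ is at most $(e^2c\tau/(18m))^\tau\le4^{-\tau}$. These terms sum to at most $1/3$.

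For $m/(2c)<\tau\le m$ and a fixed time, the failure probability at size $\tau$ is at most $(e^2\tau/(36m))^\tau\le4^{-\tau}$. These terms sum to at most $\frac43\,2^{-m/c}$. Over all the events, they contribute at most another $1/3$. ∎

## References

[1] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis.* Cambridge University Press, 1998.

[2] A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM* 39:745–763, 1992.

[3] M. Chrobak, S. Haney, M. Liaee, D. Panigrahi, R. Rajaraman, R. Sundaram and N. E. Young. Online paging with heterogeneous cache slots. In *Proc. STACS*, 2023.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[5] I. D'Ambrosio. A deterministic constant-competitive algorithm for dynamic mixture-of-experts serving. arXiv:2608.16947, 2026.

[6] L. Epstein, C. Imreh and A. Levin. Class constrained bin packing revisited. *Theoret. Comput. Sci.* 411:3073–3089, 2010.

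[7] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator and N. E. Young. Competitive paging algorithms. *J. Algorithms* 12:685–699, 1991.

[8] P. Feldman, J. Friedman and N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.* 1:158–173, 1988.

[9] L. Golubchik, S. Khanna, S. Khuller, R. Thurimella and A. Zhu. Approximation algorithms for data placement on parallel disks. In *Proc. SODA*, 223–232, 2000.

[10] Z. Huang, Q. Lou and T. Xiao. Mixture-of-experts serving. arXiv:2607.17880, 2026.

[11] A. Jambulapati, Y. Jin, A. Sidford and K. Tian. Regularized box-simplex games and dynamic decremental bipartite matching. In *Proc. ICALP*, 2022.

[12] S. Kashyap, S. Khuller, Y.-C. Wan and L. Golubchik. Fast reconfiguration of data placement in parallel disks. In *Proc. ALENEX*, 2006.

[13] M. S. Manasse, L. A. McGeoch and D. D. Sleator. Competitive algorithms for server problems. *J. Algorithms* 11:208–230, 1990.

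[14] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.* 26:350–368, 1997.

[15] M. S. Pinsker. On the complexity of a concentrator. In *Proc. 7th International Teletraffic Conference*, 1973.

[16] P. Sanders, S. Egner and J. Korst. Fast concurrent access to parallel disks. *Algorithmica* 35:21–55, 2003.

[17] H. Shachnai, G. Tamir and T. Tamir. Minimal cost reconfiguration of data placement in storage area network. In *Proc. WAOA*, 2009.

[18] H. Shachnai and T. Tamir. Tight bounds for online class-constrained packing. *Theoret. Comput. Sci.* 321:103–123, 2004.

[19] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Comm. ACM* 28:202–208, 1985.

[20] R. Vaze and S. Moharir. Paging with multiple caches. arXiv:1602.07195, 2016.

[21] J. L. Wolf, P. S. Yu and H. Shachnai. Disk load balancing for video-on-demand systems. *Multimedia Systems* 5:358–370, 1997.

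[22] E. Upfal and A. Wigderson. How to share memory in a distributed system. *J. ACM* 34:116–127, 1987.
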